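# Cyclic monotonicity of $I-T$ and Euclidean limits of monotone operators in complete CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khatibzadeh and Ranjbar attached to each nonexpansive self-mapping $T$ of a Hadamard space $X$ a monotone operator $I-T$ with values in the dual of $X$. We ask how the order of cyclic monotonicity of this operator depends on $X$, and we find only two cases. On an $\mathbb R$-tree, it is always contained in the subdifferential of a convex function. On every other Hadamard space and for each $n\ge2$, $I-T$ is $n$-cyclically monotone for all $L$-Lipschitz $T$ if and only if $L\le\sin(\pi/n)$, and some operator with the range condition is $n$- but not $(n+1)$-cyclically monotone.

The examples come from a transfer theorem. For $k\ge2$, $X$ has geometric dimension at least $k$ if and only if $\mathbb R^k$ is asymptotically a nonexpansive retract of rescaled copies of $X$. In that case every maximal monotone operator on $\mathbb R^k$ is a scaling limit of monotone operators on $X$ with the range condition. As an application, we determine the worst-case residual of the proximal point algorithm, exactly on trees and up to a factor $\sqrt e$ on every other Hadamard space.

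2020 *Mathematics subject classification*: primary 47H05; secondary 47H09, 53C23, 65K05.

*Keywords and phrases*: Hadamard space, cyclic monotonicity, range condition, nonexpansive mapping, $\mathbb R$-tree, proximal point algorithm.

## 1. Introduction

Monotone operators give a common language for minimization problems, variational inequalities and evolution equations. In a Hilbert space, the place of minimization within this theory is measured by cyclic monotonicity. Rockafellar [22] proved that the cyclically monotone operators are those contained in subdifferentials of convex functions. Asplund [2] showed by means of plane rotations that no finite order of cyclic monotonicity implies the next (see also [5]). The distinction matters for the proximal point algorithm of Martinet [19] and Rockafellar [23]. When a zero exists, Brézis and Lions [7] obtained weak convergence under $\sum\lambda_n=\infty$ for subdifferentials, but under $\sum\lambda_n^2=\infty$ for general maximal monotone operators.

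Bačák [3] carried the algorithm to convex functions on Hadamard spaces. Khatibzadeh and Ranjbar [15] then used the dual space of [1] to treat monotone operators whose resolvents are everywhere defined, a property called the range condition. Later work includes abstract families of resolvents [18, 24], monotone vector fields [11] and Fitzpatrick transforms [20]. Chaipunya [10] recently showed that maximality does not imply the range condition. To our knowledge, orders of cyclic monotonicity have not been studied in this setting.

Two examples are examined in [15]: subdifferentials, and the operators $(I-T)x=[\overrightarrow{Tx\,x}]$ with $T$ nonexpansive. The second example is sensitive to the geometry, since it satisfies the range condition for all $T$ only in flat spaces. This suggests a question. *On a given Hadamard space, how far can $I-T$ be from a subdifferential? In particular, which Lipschitz constants of $T$ guarantee $n$-cyclic monotonicity?*

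One might expect negative curvature or branching to improve the Euclidean constant by various amounts. We prove that the constant is $1$ on $\mathbb R$-trees and $\sin(\pi/n)$ on every other Hadamard space. We also show that, for operators with the range condition, Asplund's hierarchy is strict at every level on every Hadamard space other than a tree. No local compactness, smoothness or extendability of geodesics is assumed.

The main difficulty is to construct examples. Almost Euclidean finite subsets of $X$ are supplied by the work of Kleiner [16]. However, $X$ need not contain a flat convex region onto which one could project, and Kirszbraun's theorem fails in general for mappings from $X$ to the plane. We use quasilinearization to attach to every nonexpansive mapping $\mathbb R^k\to X$ a nonexpansive 'adjoint' $X\to\mathbb R^k$. The adjoint of an almost isometric mapping is almost a left inverse. This allows Euclidean operators to be moved into $X$ without any loss in Lipschitz constants.

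Section 2 collects the results that we quote. Section 3 introduces cyclic monotonicity and proves a version of Rockafellar's theorem. Section 4 contains the transfer theorem. The question above is answered in Section 5, and its counterpart for the range condition in Section 6. Section 7 treats the proximal point algorithm.

## 2. Preliminaries

Throughout, $(X,d)$ is a Hadamard space with at least two points. Thus $X$ is a complete geodesic space in which
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y).\tag{2.1}$$
Here $(1-t)x\oplus ty$ is the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$. This point is $(1-t)$-Lipschitz in $x$ and $t$-Lipschitz in $y$ (see [8]). The space is an *$\mathbb R$-tree* if the three sides of every geodesic triangle have a common point. In that case a connected union of finitely many segments is a finite simplicial tree.

The quasilinearization of Berg and Nikolaev [6] is
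$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$
It is symmetric, it is additive under $\overrightarrow{ab}=\overrightarrow{ac}+\overrightarrow{cb}$, and
$$|\langle\overrightarrow{ab},\overrightarrow{xy}\rangle|\le d(a,b)\,d(x,y).\tag{2.2}$$
The dual space $X^*$ of [1] consists of the classes $[t\overrightarrow{ab}]$, $t\in\mathbb R$. They act by $\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, and two classes are equal when they act in the same way.

We identify an operator $A:X\to2^{X^*}$ with its graph. It is *monotone* if
$$\langle x^*,\overrightarrow{xy}\rangle+\langle y^*,\overrightarrow{yx}\rangle\le0\quad\text{for all }(x,x^*),(y,y^*)\in A.$$
Its *resolvent* is $J_\lambda x=J^A_\lambda x=\{z:[\lambda^{-1}\overrightarrow{zx}]\in Az\}$. It satisfies the *range condition* if $J_\lambda x\ne\emptyset$ for all $x\in X$ and $\lambda>0$. Note that $J^{cA}_\lambda=J^A_{c\lambda}$ for $c>0$. On $\mathbb R^k$, the monotone operators with the range condition are the maximal monotone ones.

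The *subdifferential* $\partial f$ of a proper function $f$ consists of the pairs $(x,x^*)$ such that $f(x)<\infty$ and $f(y)\ge f(x)+\langle x^*,\overrightarrow{xy}\rangle$ for all $y$. We write $\Gamma(X)$ for the set of proper, convex and lower semicontinuous functions on $X$.

**Lemma 2.1** [15, Theorems 3.9 and 5.2, Proposition 5.3].

(i) *If $A$ is monotone, then $J_\lambda$ is single valued and nonexpansive on its domain, and its fixed points are the zeros of $A$.*

(ii) *If $f\in\Gamma(X)$, then $\partial f$ is monotone and satisfies the range condition. Moreover, $J^{\partial f}_\lambda x$ is the unique minimizer of $f+d^2(\cdot,x)/2\lambda$.*

Indices of a cycle $x_1,\dots,x_n$ are always read modulo $n$.

**Theorem 2.2** (Reshetnyak [21]). *For $y_1,\dots,y_n\in X$ there are a convex set $C\subset\mathbb R^2$, points $\bar y_i\in C$ and a nonexpansive $g:C\to X$ such that $g(\bar y_i)=y_i$ and $|\bar y_i-\bar y_{i+1}|=d(y_i,y_{i+1})$ for all $i$.*

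**Theorem 2.3** (Lang and Schroeder [17]). *Every nonexpansive mapping from a subset of $\mathbb R^k$ into $X$ has a nonexpansive extension to $\mathbb R^k$.*

The *geometric dimension* $\dim X$ is the supremum of the topological dimensions of the compact subsets of $X$ [16]. The next theorem is needed only for statements that mention $\dim X$.

**Theorem 2.4.** (i) [16, Theorem A] *If $\dim X\ge k$, then suitable rescaled subsets of $X$ converge in the Gromov–Hausdorff sense to the unit ball of $\mathbb R^k$.*

(ii) [9, Theorem 1.3] *If $\dim X\le m$, where $m\ge1$, then every bounded $Y\subset X$ has circumradius at most $\sqrt{m/(2m+2)}\,\operatorname{diam}Y$.*

## 3. Cyclically monotone operators

**Definition 3.1.** Let $n\ge2$. An operator $A$ is *$n$-cyclically monotone* if
$$\sum_{i=1}^n\langle x_i^*,\overrightarrow{x_ix_{i+1}}\rangle\le0\quad\text{for all }(x_1,x_1^*),\dots,(x_n,x_n^*)\in A.$$
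It is *cyclically monotone* if this holds for every $n$.

The case $n=2$ is monotonicity. Repeating a pair shows that order $n+1$ implies order $n$.

The next proof uses Rockafellar's potential [22]. The functions $y\mapsto\langle x^*,\overrightarrow{xy}\rangle$ need not be convex, so we obtain convexity from the resolvents. This is a discrete form of an idea of Daneri and Savaré [12].

**Theorem 3.2.** *Let $A$ satisfy the range condition. Then $A$ is cyclically monotone if and only if $A\subset\partial f$ for some $f\in\Gamma(X)$.*

*Proof.* Adding subgradient inequalities around a cycle shows that $\partial f$ is cyclically monotone. Conversely, let $A$ be cyclically monotone and fix $(x_0,x_0^*)\in A$. Put
$$f(y)=\sup\Big\{\sum_{i=0}^m\langle x_i^*,\overrightarrow{x_ix_{i+1}}\rangle:\ m\ge0,\ (x_1,x_1^*),\dots,(x_m,x_m^*)\in A,\ x_{m+1}=y\Big\}.$$
Then $f$ is lower semicontinuous and $f(x_0)=0$. By (2.2), $f\ge-Kd(x_0,\cdot)$ for some $K\ge0$. Appending a pair to a chain gives
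$$f(y)\ge f(x)+\langle x^*,\overrightarrow{xy}\rangle\qquad((x,x^*)\in A,\ y\in X).$$
The choice $y=x_0$ shows that $f(x)<\infty$. Hence $A\subset\partial f$.

Let $w=(1-t)y_0\oplus ty_1$, where $0<t<1$ and $M=(1-t)f(y_0)+tf(y_1)$ is finite. For $z=J_\lambda w$,
$$f(y_l)\ge f(z)+\frac1{2\lambda}\big(d^2(z,w)+d^2(z,y_l)-d^2(w,y_l)\big)\qquad(l=0,1).$$
Add these inequalities with weights $1-t$ and $t$. Since $(1-t)d^2(w,y_0)+td^2(w,y_1)=t(1-t)d^2(y_0,y_1)$, (2.1) gives
$$M\ge f(J_\lambda w)+\lambda^{-1}d^2(J_\lambda w,w).$$
The linear lower bound on $f$ now forces $J_\lambda w\to w$ as $\lambda\to0$. Lower semicontinuity gives $f(w)\le M$. □

Part (ii) of the next lemma is the resolvent identity, whose analogues are known in the settings of [11] and [24].

**Lemma 3.3.** (i) *If $y=(1-t)p\oplus tx$, then $t\langle\overrightarrow{px},\overrightarrow{pz}\rangle\le\langle\overrightarrow{py},\overrightarrow{pz}\rangle$ for all $z\in X$.*

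(ii) *Let $A$ be monotone with the range condition, and let $0<\mu<\lambda$ and $t=\mu/\lambda$. Then $J_\lambda x=J_\mu((1-t)J_\lambda x\oplus tx)$. Consequently,*
$$d(J_\mu x,J_\lambda x)\le(1-\mu/\lambda)\,d(x,J_\lambda x).\tag{3.1}$$

*Proof.* (i) We have $2\langle\overrightarrow{py},\overrightarrow{pz}\rangle=t^2d^2(p,x)+d^2(p,z)-d^2(y,z)$. Apply (2.1) to the last term.

(ii) Put $p=J_\lambda x$. The contraction $z\mapsto J_\mu((1-t)z\oplus tx)$ has a fixed point $q$. Let $y=(1-t)q\oplus tx$. Monotonicity and (i) give
$$0\ge\frac1\mu\langle\overrightarrow{qy},\overrightarrow{qp}\rangle+\frac1\lambda\langle\overrightarrow{px},\overrightarrow{pq}\rangle\ge\frac1\lambda\big(\langle\overrightarrow{qx},\overrightarrow{qp}\rangle+\langle\overrightarrow{px},\overrightarrow{pq}\rangle\big)=\frac1\lambda d^2(p,q).$$
Thus $p=q=J_\mu y$. Inequality (3.1) follows because $J_\mu$ is nonexpansive. □

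For any $T:X\to X$, we denote the operator $x\mapsto[\overrightarrow{Tx\,x}]$ by $I-T$. If $T$ is nonexpansive, let $R^T_\lambda x$ be the unique solution $y$ of
$$y=\frac1{1+\lambda}x\oplus\frac\lambda{1+\lambda}Ty,$$
as in [4]. Since $I-T$ may fail the range condition, we also use
$$A_T=\{(y,[\lambda^{-1}\overrightarrow{yx}]):x\in X,\ \lambda>0,\ y=R^T_\lambda x\}.$$

**Proposition 3.4.** *Let $T$ be nonexpansive. If $I-T$ is $n$-cyclically monotone, then so is $(I-T)\cup A_T$. The operator $A_T$ is always monotone and satisfies the range condition. Its resolvents are the $R^T_\lambda$, and its zeros are the fixed points of $T$.*

*Proof.* For $y=R^T_\lambda x$, the proof of [15, Lemma 6.2] shows that
$$\lambda^{-1}\langle\overrightarrow{yx},\overrightarrow{yz}\rangle\le\langle\overrightarrow{Ty\,y},\overrightarrow{yz}\rangle\qquad(z\in X).$$
(This is (2.1) on the segment $[x,Ty]$.) So a cyclic sum does not decrease when a pair of $A_T$ is replaced by the pair of $I-T$ at the same point. This proves the first assertion.

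By [15, Lemma 6.1], $I-T$ is monotone, and hence so is $A_T$. By construction, $R^T_\lambda x\in J^{A_T}_\lambda x$, and $R^T_\lambda x=x$ exactly when $Tx=x$. The rest follows from Lemma 2.1(i). □

## 4. Euclidean limits of monotone operators

**Definition 4.1.** (i) $\mathbb R^k$ is *finitely representable* in $X$ if, for every finite $F\subset\mathbb R^k$ and $\eta\in(0,1)$, there are $r>0$ and $g:F\to X$ with
$$(1-\eta)r|u-v|\le d(gu,gv)\le r|u-v|\qquad(u,v\in F).$$

(ii) An *asymptotic retraction* of $X$ onto $\mathbb R^k$ consists of metrics $d_j=d/r_j$, where $r_j>0$, and nonexpansive mappings
$$\iota_j:\mathbb R^k\to(X,d_j),\qquad\rho_j:(X,d_j)\to\mathbb R^k$$
such that $\rho_j\iota_ju\to u$ as $j\to\infty$, for every $u\in\mathbb R^k$.

The first lemma is a standard use of tangent cones. A flat sector is used in the same way in [25].

**Lemma 4.2.** *If $X$ is not an $\mathbb R$-tree, then $\mathbb R^2$ is finitely representable in $X$.*

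*Proof.* Suppose that every Alexandrov angle in $X$ is $0$ or $\pi$. Let $\gamma$ be the unit speed geodesic from $a$ to $b$, and let $c\notin[a,b]$. By the first variation formula [8, II.3.6], the right derivative of the convex function $t\mapsto d(c,\gamma(t))$ takes only the values $\pm1$. So the function has slope $-1$ before some $t_0\in[0,d(a,b)]$ and slope $1$ after it. Then $\gamma(t_0)$ lies on $[a,c]$ and on $[b,c]$. Thus $X$ is an $\mathbb R$-tree, a contradiction.

Hence two geodesics issue from some point $p$ at an angle $\theta\in(0,\pi)$. The completed space of directions at $p$ is CAT(1) [8, II.3.19], so it contains a geodesic of length $\theta$. The cone over this geodesic is a plane sector, which contains a similar copy of any finite $F\subset\mathbb R^2$.

Approximate the points of this copy by points $(t_u,\gamma_u)$, $u\in F$, of the tangent cone, where the $\gamma_u$ are unit speed geodesics from $p$. By [8, II.3.1], $\varepsilon^{-1}d(\gamma_u(\varepsilon t_u),\gamma_v(\varepsilon t_v))$ tends to the cone distance as $\varepsilon\to0$. This gives embeddings of $F$ with distortion arbitrarily close to one. □

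Fix a smooth, even and compactly supported $\varphi\ge0$ on $\mathbb R^k$ with $\int\varphi=1$. The next lemma constructs the adjoint mentioned in the introduction.

**Lemma 4.3.** *If $\iota:\mathbb R^k\to X$ is nonexpansive, then so is*
$$\iota^*:X\to\mathbb R^k,\qquad\iota^*x=\frac12\int_{\mathbb R^k}d^2(x,\iota u)\,\nabla\varphi(u)\,du.$$

*Proof.* Fix $x,y\in X$ and put $\psi(u)=\frac12(d^2(x,\iota u)-d^2(y,\iota u))$. By (2.2),
$$|\psi(v)-\psi(u)|=|\langle\overrightarrow{xy},\overrightarrow{\iota u\,\iota v}\rangle|\le d(x,y)|u-v|.$$
Hence $|\nabla\psi|\le d(x,y)$ almost everywhere. Integration by parts gives
$$|\iota^*x-\iota^*y|=\Big|\int\psi\nabla\varphi\Big|=\Big|\int\varphi\nabla\psi\Big|\le d(x,y).\qquad\square$$

**Theorem 4.4.** *For $k\ge2$, the following are equivalent:*

(a) $\dim X\ge k$;

(b) *$\mathbb R^k$ is finitely representable in $X$;*

(c) *there is an asymptotic retraction of $X$ onto $\mathbb R^k$.*

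*They hold for $k=2$ whenever $X$ is not an $\mathbb R$-tree.*

*Proof.* Theorem 2.4(i) shows that (a) implies (b).

Assume (b). Let $F_j$ be a finite $1/j$-net in the ball of radius $j$ about the origin. Choose $r_j$ and $g_j$ for $F_j$ and $\eta=1/(j+1)$. By Theorem 2.3, $g_j$ extends to a nonexpansive $\iota_j:\mathbb R^k\to(X,d_j)$. For $|u|,|v|\le j$,
$$|u-v|\ge d_j(\iota_ju,\iota_jv)\ge\frac j{j+1}|u-v|-\frac4j.$$
Let $\rho_j=\iota_j^*$, computed in the Hadamard space $(X,d_j)$. It is nonexpansive by Lemma 4.3. Dominated convergence and integration by parts give
$$\rho_j\iota_jv\longrightarrow\frac12\int|v-u|^2\nabla\varphi(u)\,du=\int(v-u)\varphi(u)\,du=v.$$
This proves (c).

Assume (c), and let $V$ be the vertex set of a regular $k$-simplex with unit edges. The set $\iota_jV$ has $d_j$-diameter at most one. Its $d_j$-circumradius is at least the circumradius of $\rho_j\iota_jV$, which tends to $\sqrt{k/(2k+2)}$. By Theorem 2.4(ii), this excludes $\dim X\le k-1$.

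The last assertion follows from Lemma 4.2. □

For the rest of the section, fix an asymptotic retraction onto $\mathbb R^k$. We write $x_j\rightsquigarrow u$ if $d_j(x_j,\iota_ju)\to0$. To an $L$-Lipschitz mapping $S:\mathbb R^k\to\mathbb R^k$ we attach
$$T_j=\iota_j\circ S\circ\rho_j:X\to X.\tag{4.1}$$
Each $T_j$ is $L$-Lipschitz for $d_j$, and therefore for $d$.

**Lemma 4.5.** *Let $x_j\rightsquigarrow u$ and $y_j\rightsquigarrow v$. Then:*

(i) $d_j(x_j,y_j)\to|u-v|$;

(ii) $(1-t)x_j\oplus ty_j\rightsquigarrow(1-t)u+tv$ *for* $t\in[0,1]$;

(iii) $T_jx_j\rightsquigarrow Su$;

(iv) *if $L\le1$, then $R^{T_j}_\lambda x_j\rightsquigarrow R^S_\lambda u$ for every $\lambda>0$;*

(v) *if $L<1$, then the fixed points $p_j$ of $T_j$ and $z$ of $S$ satisfy $p_j\rightsquigarrow z$.*

*Proof.* (i) Use $|\rho_j\iota_ju-\rho_j\iota_jv|\le d_j(\iota_ju,\iota_jv)\le|u-v|$.

(ii) Let $w=(1-t)u+tv$. By (2.1) and (i),
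$$\limsup_j d_j^2((1-t)x_j\oplus ty_j,\iota_jw)\le(1-t)|u-w|^2+t|v-w|^2-t(1-t)|u-v|^2=0.$$

(iii) We have $\rho_jx_j\to u$ and $d_j(T_jx_j,\iota_jSu)\le L|\rho_jx_j-u|$.

(iv) If $G$ is a contraction with constant $c$ and fixed point $q$, then
$$d_j(y,q)\le(1-c)^{-1}d_j(y,Gy)\qquad(y\in X).\tag{4.2}$$
Put $w=R^S_\lambda u$ and $G_jy=\frac1{1+\lambda}x_j\oplus\frac\lambda{1+\lambda}T_jy$. By (ii) and (iii), $G_j\iota_jw\rightsquigarrow w$. Apply (4.2) to $G_j$ with $y=\iota_jw$ and $c=\lambda/(1+\lambda)$.

(v) Apply (4.2) to $T_j$ with $y=\iota_jz$, and use (iii). □

We can now prove the transfer theorem. Its conclusion is what we mean by a *scaling limit*.

**Theorem 4.6.** *Suppose that an asymptotic retraction of $X$ onto $\mathbb R^k$ is given, and let $B$ be a maximal monotone operator on $\mathbb R^k$. There are monotone operators $A_j:X\to2^{X^*}$ with the range condition such that*
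$$x_j\rightsquigarrow u\quad\Longrightarrow\quad J^{A_j}_\lambda x_j\rightsquigarrow J^B_\lambda u\qquad(\lambda>0).\tag{4.3}$$
*If $z$ is a given zero of $B$, the $A_j$ can be chosen to have zeros $p_j\rightsquigarrow z$.*

*Proof.* We first find nonexpansive mappings $S_\mu$ of $\mathbb R^k$, $0<\mu<1$, with
$$R^{S_\mu}_{\lambda/\mu}u\to J^B_\lambda u\quad\text{as }\mu\to0.\tag{4.4}$$
If no zero is given, take $S_\mu=J^B_\mu$. The point $y=R^{S_\mu}_{\lambda/\mu}u$ solves $y+(\lambda/\mu)(y-J^B_\mu y)=u$, so
$$y=\frac{\mu u+\lambda J^B_{\lambda+\mu}u}{\lambda+\mu}.$$
Thus (4.4) follows from the continuity of $\nu\mapsto J^B_\nu u$.

If $z$ is given, take $S_\mu=\mu^2z+(1-\mu^2)J^B_\mu$, a strict contraction that fixes $z$. Now $y$ solves the same equation with $u$ replaced by $u-\lambda\mu(J^B_\mu y-z)$. Moreover, $|J^B_\mu y-z|\le|y-z|\le|u-z|$. So $y$ changes by at most $\lambda\mu|u-z|$, and (4.4) still holds.

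For $m\ge2$, let $T_{j,m}=\iota_jS_{1/m}\rho_j$ and $A_{j,m}=mA_{T_{j,m}}$. By Proposition 3.4, $A_{j,m}$ is monotone with the range condition, and its resolvent of order $\lambda$ is $R^{T_{j,m}}_{m\lambda}$. Enumerate the pairs $(u_l,\lambda_l)\in\mathbb Q^k\times\mathbb Q_{>0}$. By Lemma 4.5(iv), there are $j_2<j_3<\cdots$ such that
$$d_j\big(J^{A_{j,m}}_{\lambda_l}\iota_ju_l,\ \iota_jR^{S_{1/m}}_{m\lambda_l}u_l\big)\le1/m\qquad(j\ge j_m,\ l\le m).$$
If $z$ is given, Lemma 4.5(v) lets us require also that, for $j\ge j_m$, the zero of $A_{j,m}$ lies within $d_j$-distance $1/m$ of $\iota_jz$. Put $A_j=A_{j,m}$ for $j_m\le j<j_{m+1}$, and $A_j=A_{j,2}$ for $j<j_2$.

By (4.4), (4.3) holds for rational $u$ and $\lambda$. Since resolvents are nonexpansive, it holds for all $u$ and rational $\lambda$. Finally, let $\lambda>0$ be arbitrary and let $\nu>\lambda$ be rational. Applying (3.1) to $A_j$ and to $B$ gives
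$$\limsup_j d_j(J^{A_j}_\lambda x_j,\iota_jJ^B_\lambda u)\le2(1-\lambda/\nu)|u-J^B_\nu u|.$$
Let $\nu$ decrease to $\lambda$. □

## 5. Lipschitz case

For $n\ge2$ and $L\ge0$, define
$$\Delta_n(X,L)=\sup\frac{\sum_{i=1}^n\langle\overrightarrow{Tx_i\,x_i},\overrightarrow{x_ix_{i+1}}\rangle}{\sum_{i=1}^nd^2(x_i,x_{i+1})}.$$
The supremum is over all $L$-Lipschitz $T:X\to X$ and all nonconstant cycles. Thus $\Delta_n(X,L)\le0$ means that $I-T$ is $n$-cyclically monotone for every such $T$.

**Theorem 5.1.** *For every $n\ge2$ and $L\ge0$,*
$$\Delta_n(X,L)=\begin{cases}\dfrac12(L-1)&\text{if }X\text{ is an }\mathbb R\text{-tree},\\[2mm]\dfrac12\Big(\dfrac L{\sin(\pi/n)}-1\Big)&\text{otherwise}.\end{cases}$$

*Proof.* Write $\sigma=\sin(\pi/n)$ and $E=\sum_i d^2(x_i,x_{i+1})$.

*Upper bound in any Hadamard space.* We use a Wirtinger inequality of the kind considered by Gromov [13]. Apply Theorem 2.2 to $y_i=Tx_i$. Let $\bar y$ be the centroid of the $\bar y_i$, and put $p=g(\bar y)$. The least positive eigenvalue of the Laplacian of the $n$-cycle is $4\sigma^2$. Therefore
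$$\sum_i d^2(y_i,p)\le\sum_i|\bar y_i-\bar y|^2\le\frac1{4\sigma^2}\sum_i|\bar y_i-\bar y_{i+1}|^2\le\frac{L^2E}{4\sigma^2}.$$
By telescoping, $\sum_i\langle\overrightarrow{px_i},\overrightarrow{x_ix_{i+1}}\rangle=-E/2$. Hence, by (2.2),
$$\sum_i\langle\overrightarrow{y_ix_i},\overrightarrow{x_ix_{i+1}}\rangle\le\sum_i d(y_i,p)\,d(x_i,x_{i+1})-\frac E2\le\frac12\Big(\frac L\sigma-1\Big)E.$$

*Lower bound when $X$ is not a tree.* Identify $\mathbb R^2$ with $\mathbb C$, and put
$$\zeta=e^{2\pi\sqrt{-1}/n},\qquad s=L\frac{1-\zeta}{|1-\zeta|},\qquad Su=su,\qquad u_i=\zeta^i.$$
Since $|1-\zeta|=2\sigma$, we have $\sum_i|u_i-u_{i+1}|^2=4n\sigma^2$ and
$$\sum_i\langle u_i-Su_i,u_{i+1}-u_i\rangle=n\operatorname{Re}\big((1-\bar s)(\zeta-1)\big)=2n\sigma(L-\sigma).\tag{5.1}$$
By Theorem 4.4 there is an asymptotic retraction onto $\mathbb R^2$. Consider the mappings $T_j$ of (4.1) and the cycles $\iota_ju_1,\dots,\iota_ju_n$. The quotient defining $\Delta_n$ involves only distances and is unchanged by rescaling. By Lemma 4.5(i) and (iii), it tends to $(L-\sigma)/2\sigma$.

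*Upper bound in a tree.* Put
$$\omega(x,y)=\langle\overrightarrow{Tx\,x},\overrightarrow{xy}\rangle-\frac{L-1}2d^2(x,y)=\frac12\big(d^2(Tx,y)-d^2(Tx,x)-Ld^2(x,y)\big).$$
For $w\in[x,y]$, expansion and (2.2) give
$$\omega(x,y)-\omega(x,w)-\omega(w,y)=\langle\overrightarrow{Tx\,Tw},\overrightarrow{wy}\rangle-Ld(x,w)d(w,y)\le0,\tag{5.2}$$
$$\omega(x,y)+\omega(y,x)=\langle\overrightarrow{Tx\,Ty},\overrightarrow{xy}\rangle-Ld^2(x,y)\le0.\tag{5.3}$$
The union of the segments $[x_i,x_{i+1}]$ is a finite tree. Take the $x_i$ and the branch points as its vertices, and subdivide the cycle at every vertex that it passes. By (5.2), the sum of $\omega$ along the cycle does not decrease. The resulting closed walk crosses each edge equally often in the two directions. By (5.3), its sum is nonpositive. Thus $\sum_i\omega(x_i,x_{i+1})\le0$.

*Lower bound in a tree.* Let $\gamma:[0,\ell]\to X$ be a unit speed geodesic with $\ell>0$. Put $Tx=\gamma(\min\{Ld(\gamma(0),x),\ell\})$ and $t=\ell/(1+L)$. For $x_1=\gamma(0)$ and $x_2=\dots=x_n=\gamma(t)$, the numerator is $(L-1)t^2$ and the denominator is $2t^2$. □

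Part (ii) below is a counterpart of the characterization of flat spaces in [15, Proposition 6.4].

**Corollary 5.2.** (i) *Suppose that $X$ is not an $\mathbb R$-tree, and let $n\ge2$. Then $I-T$ is $n$-cyclically monotone for every $L$-Lipschitz $T:X\to X$ if and only if $L\le\sin(\pi/n)$. On an $\mathbb R$-tree the condition is $L\le1$.*

(ii) *$X$ is an $\mathbb R$-tree if and only if, for every nonexpansive $T:X\to X$, there is $f\in\Gamma(X)$ with $I-T\subset\partial f$.*

*Proof.* Part (i) is immediate from Theorem 5.1. If $X$ is a tree and $T$ is nonexpansive, then $(I-T)\cup A_T$ is cyclically monotone and satisfies the range condition, by (i) and Proposition 3.4. Theorem 3.2 supplies $f$. If $X$ is not a tree, (i) gives a nonexpansive $T$ for which $I-T$ is not even $3$-cyclically monotone. □

## 6. Operators with the range condition

**Theorem 6.1.** (i) *Suppose that $X$ is not an $\mathbb R$-tree, and let $n\ge2$. There is an $n$-cyclically monotone operator $A$ with the range condition such that no $(n+1)$-cyclically monotone operator has $J_1^A$ as its resolvent of order one. In particular, $A$ is not $(n+1)$-cyclically monotone, and $J_1^A$ is not the proximal mapping of any $f\in\Gamma(X)$.*

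(ii) *Suppose that $X$ is an $\mathbb R$-tree. For every monotone $A$ with the range condition there is $f\in\Gamma(X)$ such that $J^A_\lambda=J^{\partial f}_\lambda$ for all $\lambda>0$.*

*Proof.* (i) Let $L=\sin(\pi/n)$. Take $S$, $u_i$ and $T_j$ as in the proof of Theorem 5.1, but for cycles of length $n+1$. By Corollary 5.2(i) and Proposition 3.4, every $A_{T_j}$ is $n$-cyclically monotone and satisfies the range condition. Put
$$x_{i,j}=\iota_j(2u_i-Su_i),\qquad y_{i,j}=R_1^{T_j}x_{i,j}.$$
Since $R_1^S(2u_i-Su_i)=u_i$, Lemma 4.5(iv) gives $y_{i,j}\rightsquigarrow u_i$. Hence
$$r_j^{-2}\sum_{i=1}^{n+1}\langle\overrightarrow{y_{i,j}x_{i,j}},\overrightarrow{y_{i,j}y_{i+1,j}}\rangle\longrightarrow\sum_{i=1}^{n+1}\langle u_i-Su_i,u_{i+1}-u_i\rangle.$$
The limit is positive by (5.1), because $L>\sin(\pi/(n+1))$. Take $A=A_{T_j}$ with $j$ large. Any operator with resolvent $J_1^A$ contains the pairs $(y_{i,j},[\overrightarrow{y_{i,j}x_{i,j}}])$, so it is not $(n+1)$-cyclically monotone.

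(ii) Let $A^\circ\subset A$ consist of the pairs $(p,[\lambda^{-1}\overrightarrow{px}])$ with $x\in X$, $\lambda>0$ and $p=J_\lambda x$. It satisfies the range condition. We show that it is cyclically monotone.

Let $p_i=J_{\lambda_i}x_i$ for $1\le i\le n$, and put $K=\max_i d(p_i,x_i)/\lambda_i$. For $0<\mu<\min_i\lambda_i$, let
$$y_i=(1-\mu/\lambda_i)p_i\oplus(\mu/\lambda_i)x_i.$$
Then $d(p_i,y_i)\le\mu K$. By Lemma 3.3 and (2.2), $p_i=J_\mu y_i$ and
$$\frac1{\lambda_i}\langle\overrightarrow{p_ix_i},\overrightarrow{p_ip_{i+1}}\rangle\le\frac1\mu\langle\overrightarrow{p_iy_i},\overrightarrow{p_ip_{i+1}}\rangle\le\frac1\mu\langle\overrightarrow{p_iy_i},\overrightarrow{y_iy_{i+1}}\rangle+2\mu K^2.$$
The operator $I-J_\mu$ is cyclically monotone by Corollary 5.2. So the sum of the left sides is at most $2n\mu K^2$, and we let $\mu\to0$.

Theorem 3.2 now gives $A^\circ\subset\partial f$ with $f\in\Gamma(X)$. Thus $J^A_\lambda x\in J^{\partial f}_\lambda x$, and the latter set is a single point. □

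Part (ii) cannot be strengthened to $A\subset\partial f$.

**Example 6.2.** Let $X$ consist of three unit speed rays $e_1,e_2,e_3$ issuing from $o$. Let $f(e_2(s))=s^2/2$, and let $f=0$ on the other two rays. Put
$$y=e_1(1),\qquad y^*=[\tfrac12\overrightarrow{e_3(1)e_2(1)}],\qquad A=(\partial f)^\circ\cup\{(y,y^*)\}.$$
Let $(w,w^*)\in(\partial f)^\circ$. For $w=e_1(s),e_2(s),e_3(s)$, the values of $\langle y^*,\overrightarrow{yw}\rangle$ are $0,s,-s$, and those of $\langle w^*,\overrightarrow{wy}\rangle$ are $0,-s(1+s),0$. Hence $A$ is monotone, and it satisfies the range condition. However, the cycle $y,e_2(\frac12),o$ has sum $\frac12-\frac14+0>0$.

## 7. Proximal point algorithm

Fix step sizes $\lambda_n>0$. For a monotone operator $A$ with the range condition, the proximal point algorithm is $x_n=J_{\lambda_n}x_{n-1}$. Its *residual* $v_n=d(x_{n-1},x_n)/\lambda_n$ is the norm of the element $[\lambda_n^{-1}\overrightarrow{x_nx_{n-1}}]$ of $Ax_n$. Define
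$$W_N(X)=\sup\frac{v_N}{d(x_0,p)},$$
where the supremum is over all such $A$, all zeros $p$ of $A$ and all $x_0\ne p$.

The upper bound in (ii) below follows the argument of Brézis and Lions [7], which was adapted to CAT(0) spaces in [18]. Plane rotations are the usual extremal examples in Hilbert spaces (see [14]). What is new in (ii) is that the lower bound holds on each individual space.

**Theorem 7.1.** (i) *If $\dim X\ge k\ge2$, then $W_N(X)\ge W_N(\mathbb R^k)$.*

(ii) *If $X$ is not an $\mathbb R$-tree, then*
$$\Big(e\sum_{n=1}^N\lambda_n^2\Big)^{-1/2}\le W_N(X)\le\Big(\sum_{n=1}^N\lambda_n^2\Big)^{-1/2}.$$

(iii) *If $X$ is an $\mathbb R$-tree, then $W_N(X)=\big(\sum_{n=1}^N\lambda_n\big)^{-1}$.*

*Proof.* (i) Fix an asymptotic retraction onto $\mathbb R^k$. Let $B$ be maximal monotone on $\mathbb R^k$ with a zero $z$, and let $u_0\ne z$ have iterates $u_n$. Take $A_j$ and $p_j$ from Theorem 4.6, and run the algorithm for $A_j$ from $x_{0,j}=\iota_ju_0$. By induction, $x_{n,j}\rightsquigarrow u_n$. Lemma 4.5(i) gives
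$$\frac{d(x_{N-1,j},x_{N,j})}{\lambda_Nd(x_{0,j},p_j)}\longrightarrow\frac{|u_{N-1}-u_N|}{\lambda_N|u_0-z|}.$$

(ii) By Theorem 4.4, the argument for (i) applies with $k=2$. Take $Bu=\beta\sqrt{-1}\,u$ on $\mathbb C$, with $z=0$, $u_0=1$ and $\beta=(\sum_{n\le N}\lambda_n^2)^{-1/2}$. Its residual is
$$\beta|u_N|=\beta\prod_{n=1}^N(1+\beta^2\lambda_n^2)^{-1/2}\ge\beta e^{-1/2}.$$

For the upper bound, monotonicity at $x_n$ and $x_{n+1}$ gives, in any Hadamard space,
$$\lambda_{n+1}^{-1}d^2(x_n,x_{n+1})\le-\lambda_n^{-1}\langle\overrightarrow{x_nx_{n-1}},\overrightarrow{x_nx_{n+1}}\rangle\le v_nd(x_n,x_{n+1}).$$
So $(v_n)$ is nonincreasing. Monotonicity at $x_n$ and $p$ gives $\lambda_n^2v_n^2\le d^2(x_{n-1},p)-d^2(x_n,p)$. Summing, we obtain $v_N^2\sum_{n\le N}\lambda_n^2\le d^2(x_0,p)$.

(iii) Take $f$ from Theorem 6.1(ii). The zero $p$ is fixed by $J_\lambda^{\partial f}$, so it minimizes $f$. Let $w$ be the common point of the sides of the triangle $x_{n-1},x_n,p$. Since $w\in[x_n,p]$, we have $f(w)\le f(x_n)$. Since $w\in[x_{n-1},x_n]$, we have $d(x_{n-1},w)\le d(x_{n-1},x_n)$. By Lemma 2.1(ii), $w=x_n$. Thus $x_n\in[x_{n-1},p]$, and
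$$v_N\sum_{n=1}^N\lambda_n\le\sum_{n=1}^Nd(x_{n-1},x_n)\le d(x_0,p).$$
Equality holds for the subdifferential of $\beta d(p,\cdot)$ with $\beta=d(x_0,p)/\sum_{n\le N}\lambda_n$. □

**Corollary 7.2.** *On an $\mathbb R$-tree, $W_N(X)\to0$ if and only if $\sum\lambda_n=\infty$. On every other Hadamard space, $W_N(X)\to0$ if and only if $\sum\lambda_n^2=\infty$.*

The corollary concerns bounds that are uniform over all operators. The nearly extremal operators depend on $N$, and we do not claim that a single sequence of iterates fails to converge when $\sum\lambda_n^2<\infty$.
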